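# Sharp Rates for the Conditional Vendi Score: Measuring Prompt-Aware Diversity with Fewer Generations than Prompt Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conditional-Vendi score measures the diversity of a generative model that is not explained by its prompts. For output and prompt kernels of dimensions $d_{\mathcal X}$ and $d_{\mathcal T}$, its logarithm is known to converge at rate $\sqrt{d_{\mathcal X}d_{\mathcal T}/n}\,\log(nd_{\mathcal X}d_{\mathcal T})$. We determine the exact worst-case rate jointly in the sample size, both dimensions and the confidence level. The prompt dimension causes only underestimation, of order at most $d_{\mathcal X}d_{\mathcal T}/n$. We then determine the minimax rate over all estimators, with and without access to the prompt distribution. Prompts without generated outputs give a polynomial saving: for fixed $d_{\mathcal X}$ and small error $\varepsilon$, the optimal number of generations is $d_{\mathcal T}^{\,1-\Theta(\sqrt{\varepsilon/d_{\mathcal X}})}$. For two-dimensional output features we identify the exponent exactly.

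## 1 Introduction

The outputs of a prompt-guided model vary both because the prompts differ and because the model is random. Jalali et al. (2024) isolate the second effect with the Conditional-Vendi score, the exponential of a matrix-based conditional entropy. Let $\hat h$ and $h$ be the logarithms of its empirical and population values. Their Theorem 1 states that, with probability at least $1-\delta$,

$$
|\hat h-h|\le \sqrt{\frac{20\,d_{\mathcal X}d_{\mathcal T}\log(4/\delta)}{n}}\;\log(nd_{\mathcal X}d_{\mathcal T}). \tag{1}
$$

The proof bounds the errors of the joint entropy and the prompt entropy separately, which leaves two features of the problem unused. First, the two errors largely cancel. Second, prompts are cheap while outputs must be generated, so the prompt distribution can be learned without running the model.

We exploit both features through one matrix inequality: the joint covariance is dominated by the identity tensored with the prompt covariance. Our contributions are the following.

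- We replace (1) by a bound for the same statistic that is tight in all four parameters. Its overestimation side does not involve $d_{\mathcal T}$ (Theorem 1).
- We find the minimax error for all $n,d_{\mathcal X},d_{\mathcal T}$ when extra prompts are available. They reduce the number of generations by a power of $d_{\mathcal T}$. Without them, only a logarithmic factor can be saved (Theorem 2).
- For $d_{\mathcal X}=2$, we show that the optimal number of generations is $\Theta(d_{\mathcal T}^{1-1/k})$, with $k$ determined by the target accuracy (Theorem 3).

## 2 Related Work

**Convergence of kernel entropy scores.** The Vendi score is due to Friedman and Dieng (2023), and matrix-based conditional entropy to Sanchez Giraldo et al. (2014). Bach (2022) analyzes the empirical kernel entropy under leverage-score conditions. Ospanov and Farnia (2025) prove the unconditional version of (1). Wu and Farnia (2026) deduce from concavity that the conditional score is biased downward. To our knowledge, (1) is the best published distribution-free rate for this score.

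**Estimation by polynomial approximation.** Polynomial estimators and moment-matching priors give the minimax rate for Shannon entropy (Jiao et al., 2015; Wu and Yang, 2016), and extend to entropy rates (Han et al., 2018). We follow this scheme. Chen et al. (2026) use polynomial estimators for copies of a quantum state, which is a different observation model. Kong and Valiant (2017, 2018) estimate spectra and learnability in sublinear regimes from products over distinct samples, and Tian et al. (2017) learn a population of binomial parameters from its moments. For a categorical feature and a binary response, Hernández (2026) relates the identifiability of mutual information to polynomial approximation of the binary entropy, and derives a heuristic sample-size requirement. The same approximation errors appear in our Theorem 3, which allows arbitrary prompt kernels.

**Tools from other areas.** Lemma 2 is a known consequence of Frenkel's (2023) integral formula; see Beigi et al. (2025) and Liu et al. (2025). Lemma 4 is a matrix analogue of multinomial relative-entropy tail bounds (Agrawal, 2020), and its proof uses Marton's (1986) device of conditioning on the bad event. Lemma 8 adapts the square-node dual polynomial of Špalek (2008) and the tail-removal idea used by Bun et al. (2018).

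## 3 Preliminaries

### 3.1 Distributions and notation

Write $a=d_{\mathcal X}\ge2$ and $b=d_{\mathcal T}\ge 1$, both finite. The kernels are normalized, so a pair $(t,x)\sim P$ has unit feature vectors $u\in\mathbb R^a$ for the output and $v\in\mathbb R^b$ for the prompt. Put

$$
z=u\otimes v,\qquad \rho=\mathbb E[zz^\top],\qquad \sigma=\mathbb E[vv^\top].
$$

The empirical versions from $n$ i.i.d. pairs are $\hat\rho,\hat\sigma$, and the versions under another law $Q$ are $\rho_Q,\sigma_Q$. Worst cases are taken over all laws of $(u,v)$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, are absolute.

### 3.2 The conditional score

Let $H(A)=-\operatorname{Tr}A\log A$ and $D(A\|B)=\operatorname{Tr}A(\log A-\log B)$. The population and empirical log-scores are

$$
h=H(\rho)-H(\sigma),\qquad \hat h=H(\hat\rho)-H(\hat\sigma).
$$

In terms of kernel matrices, $\hat h=H(\frac1n\mathbf K_X\odot\mathbf K_T)-H(\frac1n\mathbf K_T)$. Since $uu^\top\preceq I$,

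$$
\rho\preceq I\otimes\sigma,\qquad h=-D(\rho\|I\otimes\sigma)\in[0,\log a]. \tag{2}
$$

## 4 Statistical Convergence of the Conditional-Vendi Score

All proofs are in the Appendix.

**Theorem 1.**

*(a) Let $n\ge1$, $\delta\in(0,1)$ and $L=\log(5/\delta)$. With probability at least $1-\delta$,*

$$
-\log\Bigl(1+\frac{ab}{n}\Bigr)-(4+\log a)\sqrt{\frac Ln}\;\le\;\hat h-h\;\le\;(2+\log a)\sqrt{\frac Ln}.
$$

*(b) For $e^{-n}\le\delta\le0.1$, the smallest $\varepsilon$ with $\sup_P\Pr(|\hat h-h|>\varepsilon)\le\delta$ satisfies*

$$
\varepsilon\asymp\log\Bigl(1+\frac{ab}{n+b}\Bigr)+(\log a)\sqrt{\frac{\log(1/\delta)}{n}}.
$$

For small $\varepsilon$, the score therefore needs $\Theta\bigl(ab/\varepsilon+\log^2(a)\log(1/\delta)/\varepsilon^2\bigr)$ samples. The bound (1) asks for more than $ab\log(1/\delta)/\varepsilon^2$. For $a=b=512$, $\delta=0.05$ and $n=10^7$, (1) gives about $43$, whereas Theorem 1 gives $0.033$. With only $25{,}000$ samples, the overestimation is at most $0.12$, whatever the prompt dimension.

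## 5 Prompt-Assisted Estimation of Conditional-Vendi

Let $\mathcal E_{\rm pair}$ be the smallest error in $h$ that an estimator can guarantee with probability $0.9$ from $n$ pairs. Let $\mathcal E_{\rm prompt}$ be the same quantity when the estimator also knows the prompt distribution $P_T$. Define

$$
\Psi(K)=\log\Bigl(1+\frac{a}{1+K}\Bigr)+\frac{\log a}{\sqrt n}.
$$

By Theorem 1, the empirical score has worst-case error $\asymp\Psi(n/b)$.

**Theorem 2.** *For all $n\ge3$, $a\ge2$ and $b\ge1$,*

$$
\mathcal E_{\rm prompt}\asymp\Psi(K_{\rm prompt}),\qquad K_{\rm prompt}=\Biggl(\frac{\log n}{\log\bigl(1+\sqrt{b\log(n)/n}\,\bigr)}\Biggr)^2 .
$$

*The upper bound needs only $Cb\log^2(2b)$ additional i.i.d. prompts in place of $P_T$. Without additional prompts,*

$$
\mathcal E_{\rm pair}\asymp\Psi(K_{\rm pair}),\qquad K_{\rm pair}=\frac{n\log n}{b}.
$$

The second rate shows the logarithmic gain familiar from Shannon entropy and serves as the baseline. The two rates agree when $b\lesssim n/\log n$. When $n=b^{1-\alpha}$ with fixed $\alpha\in(0,1)$ and $b\to\infty$, however, $K_{\rm pair}\to0$ while $K_{\rm prompt}\to4(1-\alpha)^2/\alpha^2$. For fixed $a$, fixed small $\varepsilon$ and $b\to\infty$, this gives the following sample sizes.

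| Method | Generations needed for error $\varepsilon$ |
|---|---|
| Empirical score | $\Theta(ab/\varepsilon)$ |
| Best estimator from pairs | $\Theta\bigl(ab/(\varepsilon\log b)\bigr)$ |
| Best estimator with extra prompts | $b^{\,1-\Theta(\sqrt{\varepsilon/a})}$ |

**The estimator.** From extra prompts, form their empirical covariance and add $I/b$. Call the result $S_T$, and put $S=I\otimes S_T$. Then

$$
h=D(\sigma\|S_T)-D(\rho\|S).
$$

The first term depends on the prompts alone. For the second, split the pairs into $k$ equal batches with empirical covariances $\hat\rho_1,\dots,\hat\rho_k$, and compute

$$
\hat\mu_j=(j-1)\int_0^\infty\operatorname{Tr}\prod_{i=1}^j\bigl[(\hat\rho_i-S)(S+sI)^{-1}\bigr]\,ds,
\qquad
\widehat D=1-\operatorname{Tr}S+\sum_{j=2}^k\alpha_j\hat\mu_j. \tag{3}
$$

The coefficients $\alpha_j$ are given in Lemma 3. Although $\rho$ and $S$ need not commute, the $\hat\mu_j$ are unbiased for the moments of a scalar measure that determines $D(\rho\|S)$. This measure has mass $2a$, so the degree $k$ needed for a given accuracy does not depend on $b$.

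**Exact exponents.** Let $e_k$ be the error of the best uniform approximation of the binary entropy on $[0,1]$ by polynomials of degree at most $k$.

**Theorem 3.** *Let $a=2$, $k\ge2$ and $e_k<\varepsilon<e_{k-1}$. When $P_T$ is known, the number of pairs necessary and sufficient for error $\varepsilon$ with probability $0.9$ is $\Theta_\varepsilon(b^{1-1/k})$ as $b\to\infty$.*

## 6 Conclusion and Limitations

We determined the worst-case error of the Conditional-Vendi score and the best error achievable by any estimator, with or without extra prompts. Theorem 1(a) has small explicit constants and applies to the score as it is computed today. The constants in Theorem 2 are not optimized, and its polynomial saving concerns output dimensions that are small compared with $\log^2 d_{\mathcal T}$, such as class or attribute labels. Our lower bounds assume i.i.d. prompts. Adaptively chosen prompts and infinite-dimensional kernels are not covered.

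---

# Supplementary Materials

## A Proofs of the Theorems in Sections 4 and 5

### A.1 Standard Facts

**(F1)** $D$ is jointly convex and homogeneous, hence subadditive, and it does not increase under partial traces. In particular, $D(\rho_Q\|\rho)\le\mathrm{KL}(Q\|P)$, and $D(A\|B)\ge-\log\operatorname{Tr}B$ when $\operatorname{Tr}A=1$.

**(F2)** The logarithm is operator monotone, and $\operatorname{Tr}e^{X+Y}\le\operatorname{Tr}e^Xe^Y$ for symmetric $X,Y$ (Golden–Thompson).

**(F3)** (Tropp, 2012.) If $X_1,\dots,X_m$ are i.i.d. $d\times d$ matrices with $0\preceq X_i\preceq RI$ and mean $I$, then $\frac1m\sum X_i\succeq I/2$ except with probability $de^{-m/(8R)}$.

**(F4)** (Frenkel, 2023; see Liu et al., 2025, Proposition 4.2.) For $A\succeq0$ and $B\succ0$, with $(\cdot)_+$ the positive part,

$$
D(A\|B)=\operatorname{Tr}(A-B)+\int_1^\infty\Bigl(\frac{\operatorname{Tr}(A-\gamma B)_+}{\gamma}+\frac{\operatorname{Tr}(B-\gamma A)_+}{\gamma^2}\Bigr)d\gamma .
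$$

**(F5)** (Hahn–Banach duality.) Let a continuous function $F$ on a compact subset of $\mathbb R^J$ be at uniform distance $E$ from the polynomials of degree at most $k$. Then there are probability measures $\pi_0,\pi_1$ on that set, with equal moments up to total degree $k$, such that $\mathbb E_{\pi_1}F-\mathbb E_{\pi_0}F=2E$.

### A.2 Auxiliary Lemmas

Given $S\succeq0$ on $\mathbb R^{ab}$ and $S_T\succeq0$ on $\mathbb R^b$, define

$$
\ell(z)=v^\top(\log S_T)v-z^\top(\log S)z,
$$

with logarithms taken on the ranges. For any law $Q$ whose features lie in these ranges, expanding the definitions gives

$$
h(Q)=\mathbb E_Q\ell-D(\rho_Q\|S)+D(\sigma_Q\|S_T). \tag{4}
$$

**Lemma 1.** *Suppose $\rho\preceq\beta S$ and $S\preceq I\otimes S_T$, and let $A=\log(\beta a\operatorname{Tr}S_T)$. Then $\ell\ge0$ almost surely and $\mathbb Ee^{\ell}\le e^A$. For $0<L\le n$, the average of $n$ independent copies of $\ell$ is within $(2+A)\sqrt{L/n}$ of $\mathbb E\ell$ with probability at least $1-4e^{-L}$.*

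*Proof.* Almost surely $z$ and $v$ lie in the ranges of $S$ and $S_T$. Applying (F2) to $S+\epsilon I\preceq I\otimes(S_T+\epsilon I)$ and letting $\epsilon\downarrow0$ gives $\ell\ge0$.

Let $dQ=e^\ell dP/\mathbb Ee^\ell$, so that $\log\mathbb Ee^\ell=\mathbb E_Q\ell-\mathrm{KL}(Q\|P)$. By (4), (2), (F1) and (F2),

$$
\mathbb E_Q\ell=h(Q)+D(\rho_Q\|S)-D(\sigma_Q\|S_T)\le\log a+\bigl[\mathrm{KL}(Q\|P)+\log\beta\bigr]+\log\operatorname{Tr}S_T .
$$

This proves $\mathbb Ee^\ell\le e^A$.

Write $\ell=\min(\ell,A)+\ell'$. By Hoeffding's inequality, the average of the first part deviates by more than $A\sqrt{L/n}$ with probability at most $2e^{-L}$. Since $\ell'\ge0$ and $\mathbb E(e^{\ell'}-1)\le1$, for $|\theta|\le1$ we have

$$
\mathbb Ee^{\theta\ell'}\le1+\theta\,\mathbb E\ell'+\theta^2\,\mathbb E(e^{\ell'}-1-\ell')\le e^{\theta\mathbb E\ell'+\theta^2}.
$$

Chernoff's bound with $\theta=\pm\sqrt{L/n}$ shows that the average of $\ell'$ deviates by more than $2\sqrt{L/n}$ with probability at most $2e^{-L}$. ∎

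**Lemma 2.** *Let $S\succ0$, $\rho\preceq2S$, $\Delta=\rho-S$ and $R_s=(S+sI)^{-1}$. There is a unique measure $\nu$ on $[0,2]$ with*

$$
\operatorname{Tr}(\alpha\rho+\beta S)_+=\int(\alpha y+\beta)_+\,d\nu(y)\qquad\text{for all real }\alpha,\beta. \tag{5}
$$

*It has mass $\operatorname{Tr}S$ and satisfies $\int y\,d\nu=1$, $\ \int y\log y\,d\nu=D(\rho\|S)$, and*

$$
\mu_j:=\int(y-1)^jd\nu=(j-1)\int_0^\infty\operatorname{Tr}\bigl[(\Delta R_s)^j\bigr]ds\qquad(j\ge2).
$$

*Proof.* The function $\gamma\mapsto\operatorname{Tr}(\rho-\gamma S)_+$ is convex, equals $1-\gamma\operatorname{Tr}S$ for $\gamma\le0$, and vanishes for $\gamma\ge2$. Let $\nu$ be its distributional second derivative. This gives uniqueness, the mass, the first moment, and (5) for $\alpha\ge0$. The identity $x_+=x+(-x)_+$ gives (5) for $\alpha<0$.

Put $y_\theta=1+\theta(y-1)$ for $\theta\in[0,1]$. Apply (F4) to the matrices $(S+\theta\Delta,S)$ and to the scalars $(y_\theta,1)$. By (5),

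$$
D(S+\theta\Delta\|S)=\int y_\theta\log y_\theta\,d\nu .
$$

The case $\theta=1$ is the formula for $D(\rho\|S)$. Differentiating in $\theta$ gives

$$
\operatorname{Tr}\Delta\bigl[\log(S+\theta\Delta)-\log S\bigr]=\int(y-1)\log y_\theta\,d\nu .
$$

For small $\theta$, the bracket equals $\sum_{l\ge1}(-1)^{l-1}\theta^l\int_0^\infty R_s(\Delta R_s)^l\,ds$. Comparing the coefficients of $\theta^{j-1}$ gives the formula for $\mu_j$. ∎

**Lemma 3.** *Let $\varphi(y)=y\log y-y+1$. For $k\ge4$ there is $p(y)=\sum_{j=2}^k\alpha_j(y-1)^j$ with $\sum|\alpha_j|\le C^k$ such that every measure in Lemma 2 satisfies*

$$
\int|p-\varphi|\,d\nu\le C\log(1+\mu_2/k^2).
$$

*Proof.* We have $\varphi(y)=(y-1)^2\int_0^\infty\frac{s\,ds}{(1+s)^2(y+s)}$, since both sides have a double zero at $1$ and second derivative $1/y$. Let $m=\lfloor k/2\rfloor-1$, let $T_m$ be the Chebyshev polynomial, and set

$$
p(y)=(y-1)^2\int_0^\infty\frac{s+y\,T_m(1-y)^2/T_m(1+s)^2}{(1+s)^2(y+s)}\,ds .
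$$

The numerator vanishes at $y=-s$, so the integral is a polynomial in $y$ of degree at most $2m$. It takes values in $[0,1]$ on $[0,2]$, so its Chebyshev expansion gives $\sum|\alpha_j|\le C^k$.

Use $T_m(1+s)\ge1+m^2s$ and split the integral at $s=m^{-2}$. For $y\in(0,2]$ this gives

$$
|p(y)-\varphi(y)|\le(y-1)^2y\int_0^\infty\frac{ds}{(y+s)(1+m^2s)^2}\le\frac32(y-1)^2\,y\log\Bigl(1+\frac1{m^2y}\Bigr).
$$

Since $(y-1)^2\le1$ and $m\ge k/5$, the right side is at most $Cy\log\bigl(1+\frac{(y-1)^2}{k^2y}\bigr)$. Also $p(0)=\varphi(0)$. Jensen's inequality for the probability measure $y\,d\nu$ finishes the proof. ∎

### A.3 Auxiliary Concentration Bounds

In this subsection $z$ is any random unit vector in $\mathbb R^d$, with law $P$ and $\rho=\mathbb E[zz^\top]$.

**Lemma 4.** *For $L>0$, with probability at least $1-e^{-L}$,*

$$
D(\hat\rho\|\rho)\le f(L):=\frac Ln+\log\Bigl(1+\frac{d+2\sqrt{dL}}{n}\Bigr).
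$$

*Proof.* Restricting to the range of $\rho$, assume $\rho\succ0$. On symmetric matrices use the Hilbert norm $\|X\|_\rho^2=\operatorname{Tr}X^2\rho^{-1}$. If $X=\mathbb E[g(z)zz^\top]$, then

$$
\|X\|_\rho^2=\mathbb E\bigl[g(z)\langle X\rho^{-1}z,z\rangle\bigr]\le\|g\|_{L^2(P)}\bigl(\mathbb E|X\rho^{-1}z|^2\bigr)^{1/2}=\|g\|_{L^2(P)}\|X\|_\rho .
$$

Hence

$$
\bigl\|\mathbb E[g(z)zz^\top]\bigr\|_\rho\le\|g\|_{L^2(P)}. \tag{6}
$$

Suppose the event $\{D(\hat\rho\|\rho)>f(L)\}$ has probability $e^{-\kappa}>0$. Let $Q$ be the law of the sample conditioned on it. Let $q_i$ be the density, with respect to $P$, of $z_i$ given $z_1,\dots,z_{i-1}$ under $Q$. Then $\prod_iq_i(z_i)=e^\kappa$ holds $Q$-almost surely. Define

$$
A=\frac1n\sum_{i=1}^n q_i(z_i)^{-1/2}z_iz_i^\top .
$$

Subadditivity gives $D(\hat\rho\|A)\le\frac1{2n}\sum_i\log q_i(z_i)=\kappa/(2n)$. By (F1) and (F2),

$$
D(\hat\rho\|\rho)=2D(\hat\rho\|A)-D\bigl(\hat\rho\,\big\|\,e^{2\log A-\log\rho}\bigr)\le\frac\kappa n+\log\|A\|_\rho^2. \tag{7}
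$$

If $A$ is singular, apply this to $A+\epsilon I$ and let $\epsilon\downarrow0$.

Under $Q$, the $i$th summand of $nA$ has conditional mean $A_i=\mathbb E_P[\sqrt{q_i}\,zz^\top]$. Write $A=\bar A+Z$ with $\bar A=\frac1n\sum A_i$. Then $\mathbb E_QZ=0$, and orthogonality of martingale increments gives

$$
\mathbb E_Q\|Z\|_\rho^2\le\tfrac1n\,\mathbb E_P[z^\top\rho^{-1}z]=d/n .
$$

By (6), $\|\bar A\|_\rho\le1$ and $\|A_i-\rho\|_\rho^2\le\mathbb E_P(\sqrt{q_i}-1)^2\le\mathbb E_P[q_i\log q_i]$. The chain rule for KL then gives $\mathbb E_Q\|\bar A-\rho\|_\rho^2\le\kappa/n$. Therefore

$$
\mathbb E_Q\|A\|_\rho^2=\mathbb E_Q\bigl[\|\bar A\|_\rho^2+2\langle\bar A-\rho,Z\rangle_\rho+\|Z\|_\rho^2\bigr]\le1+\frac{2\sqrt{d\kappa}+d}{n}.
$$

Taking expectations in (7) yields $f(L)<\mathbb E_QD(\hat\rho\|\rho)\le f(\kappa)$. Since $f$ is increasing, $\kappa>L$. ∎

**Lemma 5.** *Let $S=\hat\rho_0+\lambda I$, where $\hat\rho_0$ is the empirical covariance of $m$ samples and $1/m\le\lambda\le1$. With probability at least $0.99-de^{-m\lambda/16}$, we have $\rho\preceq2S$ and $\mu_2\le400\,d\lambda$.*

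*Proof.* Apply (F3) with $R=2/\lambda$ to the matrices $(\rho+\lambda I)^{-1/2}(z_iz_i^\top+\lambda I)(\rho+\lambda I)^{-1/2}$. It gives $\rho+\lambda I\preceq2S$ except with probability $de^{-m\lambda/16}$. In that case

$$
\mu_2\le\int_0^\infty\operatorname{Tr}\Delta^2R_s^2\,ds=\operatorname{Tr}\Delta^2S^{-1}\le2\operatorname{Tr}\Delta^2(\rho+\lambda I)^{-1}.
$$

Since $\mathbb E\Delta^2=\lambda^2I+(\rho-\rho^2)/m$, the last expression has mean at most $4d\lambda$. Apply Markov's inequality. ∎

**Lemma 6.** *Fix $S$ with $\lambda I\preceq S\preceq2I$ and $\rho\preceq2S$, where $0<\lambda\le1$. Let the batches in (3) be independent and of size $M$. Put $\omega=\min\{1,\mu_2+d\lambda\}$ and*

$$
V=\omega^{1/4}\Bigl[\frac{\log(e/\lambda)}{\sqrt M}+\sqrt\lambda\,\max\bigl\{1,(M\lambda)^{-k/2}\bigr\}\Bigr].
$$

*Then $\|\hat\mu_j-\mu_j\|_{L^2}\le C^kV$ for $2\le j\le k$. Consequently, for $k\ge4$,*

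$$
\|\widehat D-D(\rho\|S)\|_{L^2}\le C\log(1+\mu_2/k^2)+C^kV. \tag{8}
$$

*Proof.* Fix $s$ and put $\xi=s+\lambda$, $y=R_s^{1/2}z$ and $G=R_s^{1/2}\Delta R_s^{1/2}$. Since $-S\preceq\Delta\preceq S$,

$$
|y|^2\le1/\xi,\qquad\mathbb E[yy^\top]\preceq2I,\qquad\|G\|\le\min\{1,2/\xi\}.
$$

The integrand in (3) is $\operatorname{Tr}\prod_i(G+\Xi_i)$, where $\Xi_i$ is the centered average of $yy^\top$ over batch $i$. The term $\operatorname{Tr}G^j$ produces $\mu_j$, by Lemma 2. Each of the other $2^j-1$ terms has the form

$$
W_s=\operatorname{Tr}\bigl(\Xi_{i_1}G^{j_1}\cdots\Xi_{i_r}G^{j_r}\bigr),\qquad j_1+\dots+j_r=j-r .
$$

This is an average of $M^r$ uncorrelated variables, one for each choice of a sample from each of the $r$ batches. Centering in each sample is an orthogonal projection in $L^2$. Hence, for independent copies $y_1,\dots,y_r$ and $y_{r+1}=y_1$,

$$
\mathbb EW_s^2\le M^{-r}\,\mathbb E\prod_{l=1}^r\bigl(y_l^\top G^{j_l}y_{l+1}\bigr)^2 .
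$$

*Case $r\ge2$.* Bound the last factor by $|y_r|^2|y_1|^2$. Then integrate out $y_r,\dots,y_2$ in turn, using

$$
\mathbb E_{y'}\bigl[|y'|^2(y^\top G^{i}y')^2\bigr]\le(2/\xi)|y|^2\qquad(i\ge0).
$$

The expectation of the product is thus at most $(2/\xi)^{r-1}\mathbb E|y|^4$. Now $\mathbb E|y|^4$ is at most $\xi^{-2}$ and at most $2d/\xi$, hence also at most $\sqrt{2d}\,\xi^{-3/2}$. Using the first and third bounds and integrating over $\xi\ge\lambda$ gives

$$
\int_0^\infty\|W_s\|_{L^2}\,ds\le C^r\min\{1,d\lambda\}^{1/4}\sqrt\lambda\,(M\lambda)^{-r/2}.
$$

*Case $r=1$.* Here $j_1=j-1\ge1$, so

$$
\sqrt M\,\|W_s\|_{L^2}\le\min\bigl\{\xi^{-1},\,2\xi^{-2},\,\sqrt{2/\xi}\,\|G\|_F\bigr\}.
$$

The first two bounds show that the integral of the left side is at most $2\log(e/\lambda)$. Alternatively, use the third for $\xi\le1/\lambda$ and the second beyond. Since $\int\|G\|_F^2\,ds=\mu_2$, Cauchy–Schwarz bounds the integral by $2\sqrt{\mu_2\log(1/\lambda)}+2\lambda$. Together these give the bound $C\omega^{1/2}\log(e/\lambda)$.

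Minkowski's inequality now proves the claim about $\hat\mu_j$. Since $D(\rho\|S)=1-\operatorname{Tr}S+\int\varphi\,d\nu$, Lemma 3 gives (8). ∎

### A.4 Auxiliary Lemmas for the Lower Bounds

All lower bounds use standard basis vectors as features, so that $h$ is a Shannon conditional entropy. Write $\eta(y)=-y\log y$, and let $|q|$ denote the sum of the entries of a nonnegative array $q$.

**Lemma 7.** *Let $e^{-n}\le\delta\le0.1$. For every estimator, even one that knows $P_T$, there is a law under which its error is at least $\frac18(\log a)\sqrt{\log(1/\delta)/n}$ with probability greater than $\delta$.*

*Proof.* Use a single prompt. Give one output probability $1-w$ and spread $w$ evenly over the others. For $w\le1/3$, the derivative of the entropy in $w$ is $\log\frac{(1-w)(a-1)}{w}\ge\log a$.

Take $w=\frac13$ and $w=\frac13-\epsilon$, with $\epsilon=\frac14\sqrt{\log(1/\delta)/n}$. The entropies differ by at least $\epsilon\log a$. The $n$-sample KL divergence of the second law from the first is at most $\frac92n\epsilon^2=\frac9{32}\log(1/\delta)$. By the Bretagnolle–Huber inequality, every test errs under one of the two laws with probability at least $\frac14\delta^{9/32}>\delta$. ∎

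**Lemma 8.** *Let $k,m\ge1$ and $1\le r\le k^2$ be integers, let $\iota\in\{0,1\}$, and define*

$$
\Phi_\iota(q)=\sum_{t=1}^r\Bigl[\sum_{x=1}^m\eta(q_{tx})-\iota\,\eta\Bigl(\frac1r+\sum_{x=1}^mq_{tx}\Bigr)\Bigr].
$$

*There are priors $\pi_0,\pi_1$ on $\{q\ge0:|q|\le1\}$, with equal moments up to total degree $k$, such that*

$$
\mathbb E_{\pi_1}\Phi_\iota-\mathbb E_{\pi_0}\Phi_\iota\ge c\Lambda,\qquad\Lambda:=\log(1+rm/k^2).
$$

*Proof.* Put $J=rm$ and $\gamma=\frac12\min\{1,k^2/J\}$.

*Step 1: a scalar signed measure.* Let $\mathcal Y=\{\gamma,2\}\cup\{1,4,\dots,k^2\}$ and

$$
\psi=\sum_{y\in\mathcal Y}\psi_y\delta_y-\delta_0,\qquad\psi_y=\prod_{y'\in\mathcal Y\setminus\{y\}}(1-y/y')^{-1}.
$$

By Lagrange interpolation at $0$, $\psi$ annihilates polynomials of degree at most $k$. The product formula gives $|\psi_\gamma|\le C$, $|\psi_2|\le C\gamma$, and

$$
|\psi_{j^2}|=\frac{2\binom{2k}{k+j}}{\binom{2k}{k}}\cdot\frac{\gamma}{j^2-\gamma}\cdot\frac{2}{|j^2-2|}\le C\gamma j^{-4}e^{-j^2/(2k)}.
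$$

So $\psi=w(\zeta_1-\zeta_0)$ with $1\le w\le C$ and probability measures $\zeta_i$ satisfying

$$
\int e^{y/(2k)}d\zeta_i\le1+\frac1{2k}\sum_y|\psi_y|\,y\,e^{y/(2k)}\le1+\frac{C\gamma}k. \tag{9}
$$

Partial fractions give $\int\frac{y}{y+s}\,d\psi=U(s):=\prod_{y\in\mathcal Y}(1+s/y)^{-1}$. Combining this with $\eta(y)=\int_0^\infty\bigl(\frac y{y+s}-\frac y{1+s}\bigr)ds$ shows that, for $\beta\ge0$,

$$
\int\eta(y+\beta)\,d\psi=\int_0^\infty\frac{s}{s+\beta}\,U(s+\beta)\,ds .
$$

Hence, for $\beta\ge1$,

$$
\int\bigl[\eta(y)-\iota\,\eta(y+\beta)\bigr]d\psi\ge\int_0^1U(s)\,ds\ge c\gamma\log(1+1/\gamma). \tag{10}
$$

*Step 2: product priors.* Let $\theta\in(0,1)$ be a small absolute constant, and let $q_{tx}=\theta Y_{tx}/k^2$ with the $Y_{tx}$ i.i.d. from $\zeta_i$. The two product laws agree on polynomials of degree at most $k$.

Switch the coordinates from $\zeta_0$ to $\zeta_1$ one at a time. We have $\eta(\alpha y)=\alpha\eta(y)+y\eta(\alpha)$, and $\psi$ annihilates affine functions. So (10) applies to each switch, with $\beta\ge k^2/(\theta r)\ge1$. Summing over the switches,

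$$
\mathbb E_1\Phi_\iota-\mathbb E_0\Phi_\iota\ge c\,\theta\,\frac{J\gamma}{k^2}\log(1+1/\gamma)\ge c_1\theta\Lambda .
$$

Also, (9) and $J\gamma\le k^2$ give $\mathbb E_i\,e^{k|q|/(2\theta)}\le e^{Ck}$. Neither $c_1$ nor $C$ depends on $\theta$.

*Step 3: restriction to the simplex.* Suppose a polynomial $p$ of degree at most $k$ is within $E\le\Lambda$ of $\Phi_\iota$ on $\{q\ge0:|q|\le1\}$. On the whole orthant,

$$
|\Phi_\iota(q)|\le C(1+|q|)^2\log(1+J)\le C(1+|q|)^2k^2\Lambda .
$$

Chebyshev's growth inequality along rays bounds $|p(q)|$ by $Ck^2\Lambda(4|q|)^k$ when $|q|>1$. Thus $|p-\Phi_\iota|\le\Lambda e^{Ck|q|}$ there. For small $\theta$,

$$
\mathbb E_i\bigl[e^{Ck|q|};\,|q|>1\bigr]\le e^{2Ck-k/(2\theta)}\le e^{-1/(4\theta)}.
$$

Since $\mathbb E_1p=\mathbb E_0p$, we obtain $c_1\theta\Lambda\le2E+2\Lambda e^{-1/(4\theta)}$. For small $\theta$ this forces $E\ge c_1\theta\Lambda/4$. Now apply (F5). ∎

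**Lemma 9.** *Consider a model with parameters $q_1,\dots,q_B$. Each observation picks a uniform block $i\le B$. With probability $\tau$ it is then drawn from a law affine in $q_i$, and otherwise from a parameter-free law. Suppose $h=\mathrm{const}+\frac1B\sum_iF(q_i)$ with $0\le F\le A$. Suppose two priors have equal moments up to degree $k$ and their means of $F$ differ by $\Gamma$. If*

$$
B\Bigl(\frac{en\tau}{(k+1)B}\Bigr)^{k+1}\le\frac12, \tag{11}
$$

*then the minimax error at confidence $0.9$ is at least $\Gamma/2-5A/\sqrt B$.*

*Proof.* Draw the $q_i$ i.i.d. from either prior. Condition on the chosen blocks and on which observations use the parameter-dependent law. If no block has more than $k$ such observations, the likelihood is a product of polynomials of degree at most $k$ in the individual $q_i$, and the two mixtures coincide. Their total variation distance is therefore at most $B\binom n{k+1}(\tau/B)^{k+1}\le\frac12$.

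By Chebyshev's inequality, $h$ is within $5A/\sqrt B$ of its prior mean with probability at least $0.99$. An estimator with smaller error than claimed would give a test whose two error probabilities sum to at most $0.22$. This contradicts the total variation bound. ∎

### A.5 Theorem Proofs

#### A.5.1 Proof of Theorem 1

**(a)** If $L>n$, the claim follows from $|\hat h-h|\le\log a$. Otherwise take $S=\rho$ and $S_T=\sigma$ in (4), which gives

$$
\hat h-h=\frac1n\sum_{i=1}^n\bigl(\ell(z_i)-\mathbb E\ell\bigr)-\bigl[D(\hat\rho\|\rho)-D(\hat\sigma\|\sigma)\bigr].
$$

By (2) and Lemma 1, the first term is at most $(2+\log a)\sqrt{L/n}$ in absolute value, except with probability $4e^{-L}$. By (F1), the bracket lies in $[0,D(\hat\rho\|\rho)]$. By Lemma 4 with $d=ab$, except with probability $e^{-L}$,

$$
D(\hat\rho\|\rho)\le\frac Ln+\log\Bigl(1+\frac dn\Bigr)+\frac{2\sqrt{dL}}{n+d}\le\log\Bigl(1+\frac dn\Bigr)+2\sqrt{\frac Ln}.
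$$

A union bound proves (a).

**(b)** The upper bound follows from (a) and $|\hat h-h|\le\log a$. Lemma 7 gives the second term of the lower bound. That term dominates up to a constant if $\min\{n,ab\}<126$, so assume otherwise.

Let $(t,x)$ be uniform, so that $h=\log a$. Let $N_{tx}$ be the sample counts, and put

$$
W=\frac1n\sum_t\sum_{i\le a/2}|N_{t,2i-1}-N_{t,2i}|,\qquad w=\frac{2n}{ab}.
$$

The deficit $h-\hat h$ is the KL divergence of the empirical law from the product of its prompt marginal and the uniform output law. Pinsker's inequality gives $h-\hat h\ge W^2/2$.

Each difference in $W$ has second moment $w$ and fourth moment at most $w+3w^2$. By Hölder's inequality, its mean absolute value is at least $w/\sqrt{1+3w}$. There are at least $ab/3$ differences, so $\mathbb EW\ge\frac23(1+3w)^{-1/2}$. Bounded differences give $\operatorname{Var}W\le1/n$. Hence $W\ge\frac13(1+3w)^{-1/2}$ except with probability $9/n+54/(ab)\le\frac12$. On this event, $h-\hat h\gtrsim\min\{1,ab/n\}$.

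This suffices when $ab/(n+b)\le4$. Otherwise let $N_t=\sum_xN_{tx}$. By Jensen's inequality,

$$
\hat h\le\sum_t\frac{N_t}n\log N_t\le\log\sum_t\frac{N_t^2}n,
$$

and the last sum has mean at most $1+n/b$. So $h-\hat h\ge\log\frac{ab}{2(n+b)}$ with probability at least $\frac12$. ∎

#### A.5.2 Proof of Theorem 2

The constant estimator has error at most $\log a$, and Lemma 7 gives the lower bound $c\log a/\sqrt n$ in both models. We may therefore assume that $n$ exceeds a large absolute constant, and the lower bounds need only address the first term of $\Psi$.

Changing $K$ by a constant factor changes $\Psi(K)$ by at most a constant factor. Put $\chi=b\log(n)/n$. When $\chi\le4$, we have $K_{\rm prompt}\asymp K_{\rm pair}$. Below, $c_0$ is a small absolute constant, chosen so that the factor $C^k$ in (8) is at most $n^{0.02}$ whenever $k\le2c_0\log n$.

**Upper bound from pairs.** If $K_{\rm pair}<1$, then $\Psi(K_{\rm pair})\gtrsim\log a$ and the constant estimator suffices. The same holds if $K_{\rm pair}\ge1$ and $ab>n^2$, because then $a/(1+K_{\rm pair})\ge(ab)^{1/4}/2$.

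In the remaining case, let $\lambda=100\log(n)/n$ and use half of the pairs to form

$$
S=\hat\rho_0+\lambda I,\qquad S_T=\hat\sigma_0+\lambda I .
$$

Then $S\preceq I\otimes S_T$. With probability at least $0.97$, the conclusions of Lemma 5 hold for both $(\rho,S)$ and $(\sigma,S_T)$. Condition on such a first half, and estimate the three terms of (4) from the second half.

Estimate $\mathbb E\ell$ by its sample mean. By Lemma 1 with $A=\log(2a(1+b\lambda))$, with probability at least $0.99$ the error is

$$
\lesssim\frac{\log a+b\lambda}{\sqrt n}\lesssim\frac{\log a}{\sqrt n}+\frac1{K_{\rm pair}}\lesssim\Psi(K_{\rm pair}).
$$

Estimate both divergences by (3), with $k=\lfloor c_0\log n\rfloor$ and $M=\lfloor n/(3k)\rfloor$. In both cases $\mu_2\lesssim ab\lambda$, so the first term of (8) is $\lesssim\log(1+a/K_{\rm pair})$. Since $M\lambda\ge1$, the second term is

$$
\lesssim n^{-0.48}\,(\log n)^2\,\min\{1,ab/n\}^{1/4}.
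$$

If $ab\le n^{3/4}$, this is $O(n^{-1/2})$. Otherwise it is $O(n^{-1/3})$, and $n^{-1/3}\lesssim\log(1+a/K_{\rm pair})$. Chebyshev's inequality and a union bound complete this case.

**Upper bound with extra prompts.** If $\chi\le1$, use the preceding estimator. Otherwise let $k=\lfloor c_0\sqrt{K_{\rm prompt}}\rfloor\le2c_0\log n$. If $k<4$, then $K_{\rm prompt}\le C$ and the constant estimator suffices. So assume $k\ge4$. Then

$$
\chi^{k/2}\le(1+\sqrt\chi)^k\le n^{c_0},\qquad \frac n{\log n}<b\le n^2 .
$$

It is enough to achieve error $O(\log(1+a/k^2))$. Note that $\log(1+a/k^2)\gtrsim1/\log^2n$.

Let $N\ge Cb\log^2(2b)$ be the number of extra prompts. Form $S_T$ from half of them with $\lambda=1/b$, and put $S=I\otimes S_T$. By Lemma 5 and (2), $\rho\preceq I\otimes\sigma\preceq2S$ with probability at least $0.98$. Here $\ell=0$, so (4) reads $h=D(\sigma\|S_T)-D(\rho\|S)$.

Estimate $D(\sigma\|S_T)=-H(\sigma)-\operatorname{Tr}\sigma\log S_T$ by plugging in the empirical covariance of the other half of the prompts. For the entropy, apply Theorem 1(a) with the prompts as outputs and a constant conditioning variable. For the linear term, apply Chebyshev's inequality with $\|\log S_T\|\le\log(2b)$. With probability at least $0.98$, the error is

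$$
O\bigl(b/N+\log(b)/\sqrt N\bigr)=O(1/\log^2n).
$$

Estimate $D(\rho\|S)$ by (3) with $M=\lfloor n/k\rfloor$. Since $\mu_2\le\operatorname{Tr}S=2a$, the first term of (8) is $O(\log(1+a/k^2))$. Also $(M\lambda)^{-1}\le2k\chi/\log n\le\chi$, so the second term is at most

$$
n^{0.02}\Bigl(\frac{\log(eb)}{\sqrt M}+\frac{n^{c_0}}{\sqrt b}\Bigr)\le n^{-1/3}.
$$

Chebyshev's inequality and a union bound complete this case.

**Lower bound with known prompts.** Let $P_T$ be uniform on $b$ prompts. For an integer $1\le g\le a/2$, put $m=\lfloor a/g\rfloor-1\ge a/(3g)$, and form $g$ disjoint groups of $m+1$ outputs. A block is a (prompt, group) pair, so $B=bg$. Within block $i$, give the outputs the probabilities $(\tau q_i,\,1-\tau|q_i|)$, where $q_i\in\mathbb R_+^m$, $|q_i|\le1$ and $\tau\le\frac12$. Then $h=\log g+\frac1B\sum_i F(q_i)$, with

$$
F(q)=\tau\Phi_0(q)+\tau|q|\log\frac1\tau+\eta(1-\tau|q|)\in[0,A],\qquad A=\tau\log\frac{em}{\tau}.
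$$

Use the priors of Lemma 8 with $r=1$ and $\iota=0$. The last term of $F$ is within $\tau^{k+1}$ of its Taylor polynomial of degree $k$. Also $\log(1+m/k^2)\ge\log(1+m)/k^2$. Hence there is an absolute $\tau_0>0$ such that, for all $k\ge1$ and $\tau\le\tau_0$,

$$
\Gamma\gtrsim\tau\log(1+m/k^2),\qquad A/\Gamma\lesssim k^2\log(e/\tau).
$$

In both cases below, $k\lesssim\log n$, $\tau\ge\tau_0/n$ and $B\ge\sqrt n/3$. So Lemma 9 gives error at least $\Gamma/4$ once (11) is checked.

*Case $\chi\ge1$.* Take $g=1$, $\tau=\tau_0$ and $k=\lceil6\sqrt{K_{\rm prompt}}\rceil$. Then

$$
\frac{kb}{en}\ge\frac{6\chi}{e\log(1+\sqrt\chi)}\ge1+\sqrt\chi .
$$

The left side of (11) is therefore at most $en(1+\sqrt\chi)^{-k}\le en^{-5}$. Since $k^2\lesssim1+K_{\rm prompt}$, we get $\Gamma\gtrsim\log\bigl(1+a/(1+K_{\rm prompt})\bigr)$.

*Case $\chi<1$.* If $ab<\sqrt n$, the term $\log a/\sqrt n$ dominates. Otherwise take

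$$
g=\min\{\lfloor a/2\rfloor,\lfloor1/\chi\rfloor\},\qquad\tau=\tau_0\,g\chi,\qquad k=\lceil8\log n\rceil .
$$

The left side of (11) is at most $n(e/8)^k\le n^{-7}$. If $g=\lfloor a/2\rfloor$, then $\Gamma\gtrsim\tau/k^2\asymp a/K_{\rm pair}$. If not, then $\tau\ge\tau_0/2$ and $m/k^2\gtrsim a/K_{\rm pair}$. Either way $\Gamma\gtrsim\log(1+a/K_{\rm pair})$, which is the required bound because $K_{\rm prompt}\asymp K_{\rm pair}$.

**Lower bound from pairs.** For $\chi\le4$ this follows from $\mathcal E_{\rm pair}\ge\mathcal E_{\rm prompt}$. For $\chi>4$, take

$$
B=\lceil n/\log n\rceil,\quad k=\lceil8\log n\rceil,\quad r=\min\{k^2,\lfloor(b-1)/B\rfloor\},\quad m=a-1,\quad\tau=1 .
$$

Then (11) holds. Assign $r$ prompts to each block, and reserve one further prompt whose output is constant. Within a block with parameter $q$, give $(t,x)$ probability $q_{tx}/2$ for $x<a$, and give $(t,a)$ probability $1/(2r)$. Send the remaining mass $(1-|q|)/2$ to the reserved prompt.

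Then $h=\frac1B\sum_iF(q_i)$ with $F=\frac12(\Phi_1+\log r)\in[0,\log a]$. Lemma 8 gives $\Gamma\gtrsim\log(1+rm/k^2)\ge\log(a)/k^2$, so Lemma 9 gives error at least $\Gamma/4$. Since $r/k^2\asymp1/(1+K_{\rm pair})$, the proof is complete. ∎

#### A.5.3 Proof of Theorem 3

Write $H_{\rm bin}$ for the binary entropy.

**Upper bound.** With probability $\beta$, independently replace each observed pair by a fixed output feature and a uniformly random basis vector of $\mathbb R^b$. The entropy of a two-component mixture exceeds the average of the two entropies by an amount in $[0,H_{\rm bin}(\beta)]$. So $h$ changes by at most $\beta\log2+H_{\rm bin}(\beta)$. Fix $\beta>0$ so that this is below $(\varepsilon-e_k)/2$, and let $\rho,\sigma,h$ refer to the new law. The matrix $S=I\otimes\sigma$ is known, and $\rho\preceq S$ and $S\succeq\lambda I$ with $\lambda=\beta/b$.

Let $O$ be the rotation of $\mathbb R^2$ by a right angle. Since $I-uu^\top=Ouu^\top O^\top$, conjugation by $O\otimes I$ fixes $S$ and sends $\rho$ to $S-\rho$. By (5), $\nu$ is invariant under $y\mapsto1-y$. It is therefore supported on $[0,1]$, it has mass $2$, and

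$$
h=\int\eta\,d\nu=\frac12\int H_{\rm bin}\,d\nu .
$$

Replacing $H_{\rm bin}$ by its best approximation of degree $k$ changes this by at most $e_k$. The result is a fixed affine combination of $\mu_2,\dots,\mu_k$. By Lemma 6 with $M=\lceil C_\varepsilon b^{1-1/k}\rceil$, this combination is estimated with $L^2$ error

$$
O_k\bigl(\beta^{(1-k)/2}C_\varepsilon^{-k/2}\bigr)+o(1)\qquad(b\to\infty).
$$

For large $C_\varepsilon$, Chebyshev's inequality makes this last error smaller than $(\varepsilon-e_k)/2$ with probability at least $0.9$. The estimator uses $kM$ pairs.

**Lower bound.** Take $b$ uniform prompts with Bernoulli$(q_i)$ outputs. By (F5), there are priors on $[0,1]$ with equal moments up to degree $k-1$ whose mean binary entropies differ by $2e_{k-1}$. Apply Lemma 9 with $B=b$, $\tau=1$ and degree $k-1$. Condition (11) holds when $n\le c\,b^{1-1/k}$. The minimax error is then at least $e_{k-1}-5\log(2)/\sqrt b$, which exceeds $\varepsilon$ for large $b$. ∎
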